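# Low-tubal-rank Tensor Completion from Arbitrary Sampling Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of size $m\times n\times k$ and tubal-rank $r$ has $r(m+n-r)k$ degrees of freedom. We study which sets of entries determine a generic such tensor. First, we prove that for prime $k$ the answer depends, up to one sample per tube, only on the *number* of samples in each tube. Finite completability requires the vector of sampling rates to lie in the convex hull of the completable rank-$r$ matrix patterns. The same condition is sufficient after one sample is deducted from each partly observed tube. This holds for all sizes and all patterns, the deduction cannot be lowered, and the statement fails for every composite $k$. Second, we obtain unique completion from any $r(m+n-r)k/(mn)+2$ or more samples in each tube, even if whole frontal slices are missing. Third, for random sampling and $k\to\infty$ through all integers, we prove that the same polytope is exactly the region of achievable rates. The scalar case of our main theorem is Chebotarev's theorem on the minors of the Fourier matrix.

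## I. Introduction

Videos, seismic volumes and sensor recordings are arrays whose third mode is time. The low-tubal-rank model [2] describes such an array as a low-rank matrix whose entries are signals, multiplied by circular convolution. The missing entries of these data are often far from uniform: frames are dropped, sensors go silent for a while, and some sensors report more often than others.

Liu, Aeron, Aggarwal and Wang [1] introduced the algorithm Tubal-Alt-Min for this model. They stated a sampling complexity of $O(nr^2k\log^3 n)$ uniformly random entries. For incoherent tensors, tensor-nuclear norm (TNN) minimization succeeds with $O(rnk\log^2(nk))$ random entries [3], [4]. Further sufficient conditions cover random samples concentrated on a cross [5], and deterministic samples that fill enough of every horizontal and lateral slice [6]. When the observations are consecutive whole frontal slices, block Hankel methods apply [12], [13].

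These results do not say which patterns determine the tensor. That question has an algebraic theory for matrices [7]–[9] and for the Tucker and CP ranks [10], [11]. We know of none for the tubal-rank. It is also the natural form of a question raised in [1, Section IV-A]: how does this problem differ from matrix completion?

There are three obstacles: 1) every sample mixes all $k$ Fourier slices; 2) the Fourier matrix is fixed, so cancellations cannot be excluded by genericity, and some do occur; and 3) one frontal slice of a tubal-rank-one tensor can be any matrix of rank $k$, so the problem contains matrix completion in all ranks. We show that the positions of the samples nevertheless matter very little.

First, for prime $k$ and every pattern, we determine the dimension of the set of completions from the number of samples in each tube (Theorem 1). The error is at most the number of independent cycles in the graph of partly observed tubes. In this sense, low-tubal-rank completion is the fractional version of matrix completion.

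Secondly, we obtain a criterion for unique completion (Theorem 2). Fewer than $r(m+n-r)k+3mn$ samples suffice if they are spread evenly over the tubes, wherever they lie within the tubes. This is asymptotically optimal when $rk\gg\min(m,n)$, a regime in which the frontal slices have full rank.

Thirdly, we find the exact region of rates for random sampling of long tubes, with no primality assumption (Theorem 3). We also show that Tubal-Alt-Min converges locally on every finitely completable pattern, while TNN minimization can need a factor of order $\sqrt{n/r}$ more samples.

The three theorems concern identifiability of generic tensors from exact data. They do not give a globally convergent polynomial-time algorithm or a bound on noise amplification.

Section II fixes notation and Section III states the problem. Section IV gives the results, Section V tests their sharpness, and Section VI concludes. The longer proofs are in the Appendix.

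## II. Notations and Preliminaries

The tubes are indexed by $E=[m]\times[n]$, which is also the edge set of the complete bipartite graph on the rows and columns. Positions in a tube are indexed by $t\in\mathbb Z_k$. For $a\in\mathbb R^E$ and $P\subseteq E$, put $a(P)=\sum_{e\in P}a_e$. The indicator vector of $P$ is $\mathbf 1_P$. *Generic* means outside a proper algebraic subset.

### A. Low-tubal-rank Tensor Model

Let $R=\mathbb C[z]/(z^k-1)$ be the circulant algebra, and identify a tube with $\sum_t\mathcal T_{e,t}z^t$. A tensor is then a matrix $\mathcal T\in R^E$, and the t-product $*$ is the matrix product over $R$. We write $R^P$ for the tensors supported on the tubes in $P$.

With $\zeta=e^{2\pi i/k}$, the Fourier slices are $\widetilde{\mathcal T}^{(\omega)}=\mathcal T(\zeta^\omega)$. Their ranks form the *multi-rank*, and the largest of them is the *tubal-rank*.

Given $\mathbf r=(r_\omega)$ with $0\le r_\omega\le\min(m,n)$, let $\mathbb V$ be the set of tensors of multi-rank at most $\mathbf r$. It is an irreducible variety of dimension
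$$D=\sum_\omega r_\omega(m+n-r_\omega).$$
The phrase "tubal-rank $r$" refers to the case where every $r_\omega$ equals $r$, with $1\le r<\min(m,n)$. In that case we put
$$\rho=\frac{r(m+n-r)}{mn}.$$

The tangent space to the rank-$r$ matrices at $X$ is $\{\Delta:A\Delta B=0\}$. Here the rows of $A$ span the left kernel of $X$, and the columns of $B$ span its right kernel. At a tensor of multi-rank $\mathbf r$, the tangent space $\operatorname{Tan}(\mathcal T)$ is defined by this condition on every Fourier slice. It is an $R$-submodule of $R^E$ that contains $\mathcal T$.

### B. The Matrix Completion Polytope

Let $\nu_r(P)$ be the dimension of the space of tangent matrices supported on $P$, at a generic matrix of rank $r$. Observing $E\setminus P$ leaves finitely many completions exactly when $\nu_r(P)=0$. These observed sets are the spanning sets of a matroid [8]. By Edmonds' description of matroid polytopes [16, Ch. 40], the convex hull of their indicator vectors is
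$$\Sigma_r=\{\theta\in[0,1]^E:\ \theta(P)\ge\nu_r(P)\ \text{ for all }P\subseteq E\}.$$
Any $r$ full rows together with $r$ full columns determine a generic rank-$r$ matrix. Averaging these patterns gives $\rho\mathbf 1_E\in\Sigma_r$, and hence
$$[\rho,1]^E\subseteq\Sigma_r.\tag{1}$$

## III. Problem Statement and Proposed Criterion

### A. Problem Statement

A pattern is a set $\Omega\subseteq E\times\mathbb Z_k$, with sampling operator $\mathcal P_\Omega$. Tube $e$ has $c_e$ observed positions and a set $M_e$ of $\ell_e=k-c_e$ missing positions. Put
$$S=\{e:c_e>0\},\qquad G=\{e:0<c_e<k\},\qquad C_\Omega=\ker\mathcal P_\Omega .$$
A *completion* of $\mathcal T\in\mathbb V$ is a tensor in $\mathbb V$ with the same samples. By generic smoothness, the completions of a generic tensor form a set of dimension
$$f(\Omega)=\min_{\mathcal T}\dim\big(C_\Omega\cap\operatorname{Tan}(\mathcal T)\big).$$
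The minimum is over tensors of multi-rank exactly $\mathbf r$, and generic tensors attain it. The pattern is *finitely completable* if $f(\Omega)=0$. It is *uniquely completable* if a generic tensor is its own only completion.

Real factors are Zariski dense among complex factors. For tubal-rank $r$, generic statements therefore hold for $\mathcal T=\mathcal X*\mathcal Y^\dagger$ with almost every real pair $(\mathcal X,\mathcal Y)$. They hold for all patterns simultaneously, since there are finitely many patterns. If $f(\Omega)>0$, the constant rank theorem gives infinitely many real completions.

### B. The Counting Criterion

For $a\in\mathbb Z_{\ge0}^E$, define
$$\nu(P)=\sum_\omega\nu_{r_\omega}(P),\qquad \delta(a)=\max_{P\subseteq E}\big(\nu(P)-a(P)\big).$$
If all tubes outside $P$ were known, $\nu(P)$ parameters would remain, and only $c(P)$ samples would be available to fix them. Thus $\delta(c)$ is the largest shortage of samples. For tubal-rank $r$ and $a\le k\mathbf 1_E$, the condition $\delta(a)=0$ means $a/k\in\Sigma_r$.

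**Definition 1.** A pattern is *admissible* if $k$ is prime, or if every $M_e$ is a cyclic interval (possibly empty or all of $\mathbb Z_k$). The intervals may differ from tube to tube.

## IV. Performance of the Proposed Criterion

### A. How Low-tubal-rank Completion Differs from Matrix Completion

In [1], the tensor problem is compared with completing the $mk\times nk$ matrix $T^c$ obtained by replacing each tube by its circulant. The corresponding pattern $\Omega'$ has one circulant diagonal for each sample. To first order, it makes no difference whether the completion is required to be circulant.

**Proposition 1.** Let $\mathcal T$ be generic of tubal-rank $r$. The tangent vectors to the rank-$rk$ matrices at $T^c$ that vanish on $\Omega'$ form a space of dimension $k\,f(\Omega)$.

*Proof.* Let $\sigma$ be the substitution $z\mapsto\zeta z$. Every $\mathbb C$-linear map $R^n\to R^m$ is uniquely $\sum_{j\in\mathbb Z_k}\Delta_j\sigma^j$ with $\Delta_j\in R^E$. It vanishes on $\Omega'$ exactly when every $\Delta_j\in C_\Omega$.

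In the Fourier basis, its $(\omega,\omega+j)$ block is $\widetilde\Delta_j^{(\omega)}$. Tangency therefore means $A_\omega\widetilde\Delta_j^{(\omega)}B_{\omega+j}=0$ for all $\omega,j$, where $A_\omega,B_\omega$ span the kernels of slice $\omega$. For each $j$, this is the tangency condition of a generic tensor. ∎

The more informative comparison is with $m\times n$ matrices of rank $r$. A matrix entry is either observed or not, whereas a tube can be observed in part. The next results show that partial observation fills in the convex hull of the matrix patterns.

### B. Sampling Complexity

**Theorem 1.** For all $m,n$, every multi-rank, every admissible pattern and every forest $F\subseteq G$,
$$\delta(c)\ \le\ f(\Omega)\ \le\ \delta(c-\mathbf 1_{G\setminus F}).$$
The lower bound holds without admissibility.

*Outline of the proof* (details in Appendix B). The main case is that of intervals.

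- Rescale each row and column of the tensor by a generic tube, and take a tangent vector that the samples do not see.
- Differentiate it with respect to the scalings of one row and one column. This isolates one tube, and costs one more missing position per interval. A dimension count follows.
- For prime $k$, reduce modulo $k$. Every set of missing positions then degenerates to an interval.

**Remark 1.** With $F$ a spanning forest, $f(\Omega)-\delta(c)$ is at most the cycle rank of $G$. So the count is exact when $G$ is a forest. For $m=n=1$, the theorem says that every minor of a Fourier matrix of prime order is nonzero. This is Chebotarev's theorem, or equivalently Tao's uncertainty principle [14].

**Theorem 2.** Consider tubal-rank $r$, with $k\ge2$, and an admissible pattern.

1. If $c/k\notin\Sigma_r$, the pattern is not finitely completable.
2. If $(c-\mathbf 1_G)/k\in\Sigma_r$, it is finitely completable.
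3. If $(c-\mathbf 1_G-\mathbf 1_S)/(k-1)\in\Sigma_r$, all completions of a generic tensor agree on every tube in $S$. The pattern is then uniquely completable if and only if $S$ is uniquely completable for rank-$r$ matrices. This is automatic when $S=E$.

For $r=1$ the matroid is graphic [7]. The condition $c/k\in\Sigma_1$ then says that the multigraph with $c_e$ copies of each edge $e$ has $k$ edge-disjoint spanning trees, by the Nash-Williams–Tutte theorem.

**Corollary 1.** Let $k$ be prime, let $\mathcal T$ be generic of tubal-rank $r$, and put $c_0=\rho k+2$.

1. Every pattern with at least $c_0$ samples in each tube determines $\mathcal T$. No pattern with fewer than $\rho k$ samples per tube on average does so.
2. With at least $c_0+2b$ samples in each tube, $\mathcal T$ is still determined when up to $b$ samples per tube are corrupted arbitrarily.
3. Sample entries independently with probability $\theta$, and put $\lambda=\log(mn/\epsilon)$. If $\theta k\ge c_0+\sqrt{2c_0\lambda}+2\lambda$, then $\mathcal T$ is determined with probability at least $1-\epsilon$.

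*Proof.* Part 1 follows from Theorem 2, (1) and $\nu_r(E)=\rho mn$. In part 2, any competing tensor agrees with $\mathcal T$ in at least $c_0$ positions of each tube. Part 3 follows from the Chernoff bound $\mathbb P(c_e\le\theta k-u)\le e^{-u^2/(2\theta k)}$ and a union bound. ∎

Since $\rho\ge r/\min(m,n)$, part 3 gives $(1+o(1))D$ random samples whenever $rk\gg\min(m,n)\log(mn)$. For long tubes, random sampling does not need primality.

**Theorem 3.** Fix $m,n$, the tubal-rank $r$, and $\theta\in[0,1]^E$. Sample each entry of tube $e$ independently with probability $\theta_e$, and let $k\to\infty$ through all integers.

1. If $\theta$ is an interior point of $\Sigma_r$, the pattern is uniquely completable with probability tending to $1$.
2. If $\theta\notin\Sigma_r$, it is finitely completable with probability tending to $0$.

In particular, the threshold for uniform sampling is exactly $\rho$.

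### C. Consequences for Two Algorithms

The experiments of [1] use Tubal-Alt-Min without sample splitting, medians or smoothing. That version alternately minimizes $\|\mathcal P_\Omega(\mathcal T-\mathcal X*\mathcal Y^\dagger)\|_F$ over $\mathcal Y$ and over $\mathcal X$.

**Proposition 2.** Suppose $f(\Omega)=0$ for tubal-rank $r$. For almost every real $\mathcal T=\mathcal X*\mathcal Y^\dagger$, this iteration is well defined from every start close enough to $\mathcal X$, and its estimates converge to $\mathcal T$ geometrically.

**Proposition 3.** Let $m=n>r$ and $k\ge5$, and let $\mathcal X,\mathcal Y$ have independent standard Gaussian entries. Observe the first $c$ frontal slices of $\mathcal T=\mathcal X*\mathcal Y^\dagger$. The probability that $\mathcal T$ minimizes the TNN subject to these observations is at most
$$\Big(\frac{430\,nc^2}{rk^2}\Big)^r.$$

Thus TNN minimization needs at least order $k\sqrt{r/n}$ consecutive slices. By Theorem 2, $2rk/n+2$ of them already determine the tensor.

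## V. Evaluation

### A. Sample Counts

The table applies Theorem 2 to patterns with the same number of samples in every tube. The sizes are those of the experiments in [1], or nearby sizes with prime $k$. Each number is a count of samples per tube.

| Size | $r$ | Positions | Necessary | Enough for finite | Enough for unique |
|---|---|---|---|---|---|
| $200\times200\times50$ | 10 | intervals | 5 | 6 | 7 |
| $200\times200\times53$ | 10 | arbitrary | 6 | 7 | 8 |
| $144\times256\times41$ | 30 | arbitrary | 13 | 14 | 15 |

### B. Sharpness

**Example 1.** Let $q>1$ divide $k$, and observe the frontal slices with $t\equiv0\pmod q$. Put $\omega=k/q$. Take $u\neq0$ in the column space of $\widetilde{\mathcal T}^{(0)}$ and $v^{\mathsf T}\neq0$ in the row space of $\widetilde{\mathcal T}^{(\omega)}$. The matrix $uv^{\mathsf T}$ is tangent at both slices. So the tensor with frontal slices $(1-\zeta^{-\omega t})uv^{\mathsf T}$ is tangent. It vanishes on $\Omega$, and hence $f(\Omega)>0$.

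Now let $m,n\to\infty$, so that $\rho\to0$. The case $q=k$ shows that $\mathbf 1_G$ in Theorem 2(2) cannot be replaced by $\gamma\mathbf 1_G$ for any $\gamma<1$. The case $1<q<k$ shows that Theorem 2(2) does not extend to all patterns for any composite $k$.

**Example 2.** Counts alone cannot give an exact answer, however large $k$ is. Take $m=n=3$, $r=1$ and $k\geq2$. Observe tube $11$ fully, tubes $12,13,21,31$ except at $t=0$, and the other four tubes only at $t=0$.

These counts are the sum of $k-2$ copies of the tree $\{11,12,13,21,31\}$ and the two trees $\{11,12,22,23,33\}$ and $\{11,13,21,31,32\}$. So $\delta(c)=0$, and by (7) below some pattern with these counts is finitely completable.

The given pattern is not. Write $\mathcal T_{ij}=\mathcal T_{11}u_iv_j$ with $u_1=v_1=1$, and let $u_i^0,v_j^0$ be the constant terms. For $i,j\ge2$, set
$$\Delta_{11}=0,\qquad\Delta_{i1}=u_i^0,\qquad\Delta_{1j}=-v_j^0,\qquad\Delta_{ij}=u_i^0v_j-v_j^0u_i.$$
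This is a nonzero tangent vector that vanishes on $\Omega$.

## VI. Conclusions

For prime tube length, generic low-tubal-rank completion is governed by the matrix completion polytope, up to one sample per tube. A second sample per tube gives uniqueness when every tube is sampled. For random sampling of long tubes, the polytope is exact at all lengths. Whether a stable polynomial-time algorithm can reach the whole polytope remains open.

## Appendix

Appendix B derives Theorems 1 and 2 from the lemmas of Appendices C and D. Appendix E proves Theorem 3, and Appendix F proves Propositions 2 and 3.

Several steps adapt known ideas. Reduction modulo $p$ follows Frenkel's proof of Chebotarev's theorem [15]. Differentiating along a group action is inspired by the Grauert–Mülich theorem [17], and invariance is also used to bound secant defects in [18]. The rescaling in Lemma 5 comes from valuated matroids [19]. Lemma 2 uses the smooth-point argument of global rigidity [20]. Lemma 7 is erasure polarization [21], [22]. Proposition 2 is the standard local analysis of alternating least squares [23].

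### A. Additional Definitions and Lemmas

The following definition applies to any finite-dimensional commutative algebra $R$ over an algebraically closed field. For a subspace $C=\bigoplus_eC_e$ and a submodule $T$ of $R^E$, put
$$\varphi(C,T)=\min_{\alpha,\beta}\dim(C\cap\alpha T\beta).$$
Here $\alpha$ and $\beta$ range over the invertible diagonal matrices over $R$ of sizes $m$ and $n$.

We next fix a reference tensor. Choose generic invertible rational matrices $U,V$. For $0\le u\le\min(m,n)$, let $L_u$ be the tangent space at the rank-$u$ matrix $X_u=U\operatorname{diag}(I_u,0)V$. Then $L_0\subseteq L_1\subseteq\cdots$, and $\dim(L_u\cap\mathbb C^P)=\nu_u(P)$ for all $P$.

The tensor $\mathcal T_0$ with Fourier slices $X_{r_\omega}$ has tangent space
$$T_0=\sum_u\chi_uR\,L_u,\qquad \chi_u=\prod_{\omega:\,r_\omega<u}(z-\zeta^\omega),$$
as one sees by evaluating at each $\zeta^\omega$. Since $\alpha T_0\beta=\operatorname{Tan}(\alpha\mathcal T_0\beta)$,
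$$\dim(T_0\cap R^P)=\nu(P),\qquad f(\Omega)\le\varphi(C_\Omega,T_0).\tag{2}$$

Finally, let $\mathbb K$ have characteristic $p$, let $q$ be a power of $p$, and let $M\subseteq\{0,\dots,q-1\}$. Consider the span of $\{(1+s)^t:t\in M\}$ in $\mathbb K[s]/(s^q)$. Let $O(M)$ be the set of orders in $s$ of its nonzero elements. Then $|O(M)|=|M|$.

**Lemma 1.** If $q=p$, then $O(M)=\{0,\dots,|M|-1\}$. For all $q$ and $u$, we have $|O(M)\cap[u,q)|\le|M\cap[u,q)|$.

*Proof.* The matrix $\big(\binom tj\big)_{t\in M,\,j<|M|}$ has determinant equal to a Vandermonde determinant divided by $\prod_{j<|M|}j!$. When $q=p$, this is nonzero modulo $p$.

For the second claim, a nonzero polynomial of degree below $u$ has order below $u$. So an element of order at least $u$ is determined by its coefficients on the $(1+s)^t$ with $t\ge u$. ∎

### B. Proof of Theorems 1 and 2

*Proof of Theorem 1.* The tangent vectors supported on $P$ form a space of dimension at least $\nu(P)$. Vanishing on $\Omega$ imposes $c(P)$ equations on this space. This proves the lower bound.

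Put $a=c-\mathbf 1_{G\setminus F}$. If every $M_e$ is an interval, apply Lemma 4 over $\mathbb C$, with $g=z^k-1$ and each $w_e$ a power of $z$. By (2), some $P$ satisfies $f(\Omega)\le\nu(P)-a(P)\le\delta(a)$.

If $k$ is prime, apply Lemmas 5 and 6 with $p=k$. They give a submodule $\bar T$ over $\bar R=\mathbb K[s]/(s^k)$ such that
$$f(\Omega)\le\varphi(C^0,\bar T),\qquad\dim(\bar T\cap\bar R^P)\le a(P)+\delta(a)\quad\text{for all }P.$$
By Lemma 1, $C^0_e$ consists of the polynomials in $s$ of degree below $\ell_e$. Lemma 4 with $g=s^k$ now gives $f(\Omega)\le\delta(a)$. ∎

For tubal-rank $r$, let $\Phi_\omega$ be the space of tensors whose Fourier slices other than $\omega$ vanish. Let $f_\omega(\Omega)$ be the generic dimension of $C_\Omega\cap(\operatorname{Tan}(\mathcal T)+\Phi_\omega)$. This is $f(\Omega)$ for the multi-rank in which $r_\omega$ is raised to $\min(m,n)$. For that multi-rank, $\nu(P)=(k-1)\nu_r(P)+|P|$.

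**Lemma 2.** Suppose $f(\Omega)=0$ and $f_\omega(\Omega)\le|E\setminus S|$ for all $\omega$. Then all completions of a generic $\mathcal T$ agree on the tubes in $S$.

*Proof.* The space $\Phi_\omega\cap R^{E\setminus S}$ lies in $C_\Omega$ and has dimension $|E\setminus S|$. Therefore
$$C_\Omega\cap(\operatorname{Tan}(\mathcal T)+\Phi_\omega)\subseteq R^{E\setminus S}.\tag{3}$$
The Zariski closure $Z$ of $\mathcal P_\Omega(\mathbb V)$ has dimension $D$. For generic $\mathcal T$, the point $\mathcal P_\Omega\mathcal T$ is smooth on $Z$, with tangent space $\mathcal P_\Omega\operatorname{Tan}(\mathcal T)$.

Let $\mathcal T'=\sum_\omega\mathcal T'_\omega$ be a completion, with $\mathcal T'_\omega\in\Phi_\omega$. Rescaling one Fourier slice does not raise its rank, so the line $\mathcal T'+\lambda\mathcal T'_\omega$ lies in $\mathbb V$. Its image passes through $\mathcal P_\Omega\mathcal T$. Hence $\mathcal P_\Omega\mathcal T'_\omega\in\mathcal P_\Omega\operatorname{Tan}(\mathcal T)$, and (3) gives $\mathcal T'_\omega\in\operatorname{Tan}(\mathcal T)+R^{E\setminus S}$.

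Summing over $\omega$ gives $\mathcal T'-\mathcal T=\Delta+\Delta'$, with $\Delta\in\operatorname{Tan}(\mathcal T)$ and $\Delta'\in R^{E\setminus S}$. Both $\mathcal T'-\mathcal T$ and $\Delta'$ lie in $C_\Omega$. So $\Delta\in C_\Omega$, which forces $\Delta=0$. ∎

*Proof of Theorem 2.* Parts 1 and 2 are Theorem 1 with $F=\emptyset$.

In part 3, call the given vector $\theta$. Since $\theta\le\mathbf 1_S$, we have $c-\mathbf 1_G\ge k\theta$, so $f(\Omega)=0$. Also
$$(c-\mathbf 1_G)(P)\ge(k-1)\nu_r(P)+|P\cap S|,$$
so Theorem 1 gives $f_\omega(\Omega)\le|E\setminus S|$. Lemma 2 now applies. Once the tubes in $S$ are known, the Fourier slices are $k$ separate matrix completion problems with pattern $S$. ∎

### C. Differentiating Along Row and Column Scalings

In this section $\mathbb K$ is algebraically closed, of any characteristic, and $R=\mathbb K[x]/(g)$ with $g$ monic of degree $k$. We fix a submodule $T\subseteq R^E$ and a subspace $C=\bigoplus_eC_e$.

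**Lemma 3.** There are ideals $I_e\subseteq R$ such that, with $I=\bigoplus_eI_e$, $C'=C\cap I$ and $C^+=C'+xC'$,
$$\varphi(C,T)\le\dim C^+-\dim I+\dim(I\cap T).$$

*Proof.* Let the $(m+n)k$ coefficients of $\alpha$ and $\beta$ be indeterminates, and extend scalars to their rational function field $\mathbb F$. Put $T_*=\alpha T\beta$ and $N=C\cap T_*$. Since $\mathbb K$ is infinite, $\dim_{\mathbb F}N=\varphi(C,T)$.

Let $I_e$ be the ideal generated by the $e$-th components of the elements of $N$. It is generated by a monic divisor of $g$, so it is defined over $\mathbb K$. The same then holds for $C'$ and $C^+$. We have $N=C'\cap T_*$, and we put $N^+=C^+\cap T_*$.

Let $h$ be the projection of $R^E$ onto row $i$. For $t\ge0$, let $\partial_t$ be the $\mathbb K$-derivation of $\mathbb F$ with $\partial_t\alpha_i=x^t\alpha_i$ that kills all other scalings. It acts on $R^E$ coefficientwise, and it preserves every subspace defined over $\mathbb K$. By the Leibniz rule, $\partial_t-x^th$ preserves $T_*$. The same construction works for a column.

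Write $x^th\Delta=\partial_t\Delta-(\partial_t-x^th)\Delta$. For every subspace $W$ defined over $\mathbb K$ and every row or column projection $h$, this shows
$$\Delta\in W\cap T_*\ \Longrightarrow\ R\,h\Delta\subseteq W+T_*.\tag{4}$$

Now take $\Delta\in N$, and set
$$\eta_0=h\Delta,\qquad\eta_t=\partial_t\Delta\quad(t\ge1),\qquad\psi_t=x\eta_t-\eta_{t+1}.$$
Then
$$\eta_t\in C',\qquad\eta_t-x^th\Delta\in T_*,\qquad\psi_t\in N^+.\tag{5}$$
Let $h$ be a row projection and $h'$ a column projection. Telescoping gives
$$x^th'h\Delta=h'\eta_t+\sum_{u<t}x^{t-1-u}h'\psi_u .$$
The first term lies in $C'$. The others lie in $C^++T_*$, by (4) with $W=C^+$.

The product $h'h$ projects onto a single tube, so the vectors $x^th'h\Delta$ span $I$. Thus $I\subseteq C^++T_*$. As $C^+\subseteq I$, it follows that $I=C^++(I\cap T_*)$. Since $\alpha I\beta=I$, we obtain
$$\dim N^+=\dim C^+-\dim I+\dim(I\cap T).\tag{6}$$
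The lemma follows from $N\subseteq N^+$. ∎

**Lemma 4.** Suppose $C_e=w_e\cdot\{\text{polynomials of degree}<\ell_e\}$, where $w_e$ is a unit of $R$ and $0\le\ell_e\le k$. Put $c_e=k-\ell_e$ and $G=\{e:0<c_e<k\}$. For every forest $F\subseteq G$, there is a set $P$ with
$$\varphi(C,T)\le\dim(T\cap R^P)-c(P)+|P\cap(G\setminus F)|.$$

*Proof.* Keep the notation of Lemma 3, and let $P=\{e:I_e\ne0\}$. For $e\in P$, let $\gamma_e$ be the monic divisor of $g$ that generates $I_e$. Then $C'_e$ is nonzero, and it equals $w_e\gamma_e$ times the polynomials of degree below $\ell_e-\deg\gamma_e$. Hence
$$\dim I_e-\dim C'_e=c_e,\qquad \dim C_e^+\le\dim C_e'+\mathbf 1_G(e).$$
By (6),
$$\dim N^+\le\dim(T\cap R^P)-c(P)+|P\cap G|.$$
It remains to show that $\dim N^+\ge\dim N+|Q|$, where $Q=P\cap F$.

Let $y$ be a new variable. For $\Delta\in C^+$, let $\Delta^\flat\in\mathbb F[y]^Q$ list the representatives of degree below $k$ of the elements $w_e^{-1}\Delta_e$, $e\in Q$. Since $\ell_e<k$ on $Q$, we have $(x\Delta)^\flat=y\Delta^\flat$ for $\Delta\in C'$. Consider the $\mathbb F(y)$-linear maps
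$$N\otimes\mathbb F(y)\longrightarrow N^+\otimes\mathbb F(y)\longrightarrow\mathbb F(y)^Q,$$
given by $\Delta\mapsto\Delta\otimes y-x\Delta\otimes1$ and by $\Delta\mapsto\Delta^\flat$. Their composition is zero. The first map is injective, because its leading coefficient in $y$ is the inclusion $N\subseteq N^+$. So it suffices to show that the second map is onto.

Work modulo the image of the second map. Take $\Delta\in N$ and a row or column projection $h$. By (5), $y\eta_t^\flat\equiv\eta_{t+1}^\flat$, so $y^t(h\Delta)^\flat\equiv\eta_t^\flat$. Write $g=\sum_tg_tx^t$ and $\eta=\sum_tg_t\eta_t$. Then $g(y)(h\Delta)^\flat\equiv\eta^\flat$.

Since $g(x)=0$ in $R$, (5) also gives $\eta\in N$. So $\eta^\flat\equiv0$. Dividing by $g(y)$ shows that $(h\Delta)^\flat$ lies in the image.

As $\mathbb F$ is infinite, we can choose $\Delta\in N$ with $\Delta_e\ne0$ for all $e\in P$. The vectors $(h\Delta)^\flat$ are then the rows of the vertex–edge incidence matrix of the forest $Q$, with each column multiplied by a nonzero scalar. Removing leaves one at a time shows that this matrix has rank $|Q|$. ∎

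### D. Reduction to Characteristic $p$

Fix a prime $p$, and extend the $p$-adic valuation to a valuation $v$ on $\overline{\mathbb Q}\subset\mathbb C$. Its value group is $\mathbb Q$. Let $\mathcal O$ be its valuation ring and $\mathbb K=\overline{\mathbb F}_p$ its residue field. Put $\bar R=\mathbb K[z]/(z^k-1)$.

The *reduction* $\bar W$ of a subspace $W\subseteq\overline{\mathbb Q}^{\,d}$ is the image of $W\cap\mathcal O^d$ in $\mathbb K^d$. It has the same dimension as $W$. Its nonzero Plücker coordinates correspond to those of $W$ with least valuation. To see both facts, put a basis of $W$ in reduced form with respect to a maximal minor of least valuation. By Cramer's rule, all entries then lie in $\mathcal O$. It follows that $\dim(W\cap W')\le\dim(\bar W\cap\bar W')$.

We cannot assume that the matrix completion matroid is unchanged in characteristic $p$; see [9]. We avoid this issue by rescaling the tubes before reducing.

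**Lemma 5.** For every $a\in\mathbb Z_{\ge0}^E$, there are nested subspaces $\bar L_u\subseteq\mathbb K^E$ such that $\bar T=\sum_u\bar\chi_u\bar R\,\bar L_u$ has the following properties:

1. $\dim(\bar T\cap\bar R^P)\le a(P)+\delta(a)$ for every $P$;
2. $f(\Omega)\le\varphi(\bar C_\Omega,\bar T)$ for every $\Omega$.

*Proof.* The coordinates $(e,t)$, viewed as linear forms on $T_0$, define a matroid of rank $D$. By (2), the coordinates in the tubes outside $P$ have rank $D-\nu(P)$. Consider independent sets with at most $a_e$ coordinates in each tube $e$. By the matroid intersection theorem [16, Ch. 41], their largest size is
$$\min_P\big(D-\nu(P)+a(P)\big)=D-\delta(a).\tag{7}$$
Extend a largest such set to a basis, and let $b_e$ count the coordinates of this basis in tube $e$. Then $b(P)\le a(P)+\delta(a)$ for all $P$.

For each basis $J$, let $b_J$ be its count vector and $\pi_J\ne0$ the corresponding Plücker coordinate of $T_0$. Minimize $\sum_J\lambda_Jv(\pi_J)$ over probability vectors $\lambda$ with $\sum_J\lambda_Jb_J=b$. By linear programming duality, there is $\xi\in\mathbb Q^E$ such that every $J$ in the support of an optimal $\lambda$ minimizes $v(\pi_J)+\langle\xi,b_J\rangle$.

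Let $\Lambda$ multiply each tube $e$ by a constant of valuation $\xi_e$, and let $\bar T$ be the reduction of $\Lambda T_0$. Each $J$ in the support of $\lambda$ gives a nonzero Plücker coordinate of $\bar T$. So an element of $\bar T$ is determined by its coordinates in $J$, and $\dim(\bar T\cap\bar R^P)\le b_J(P)$. Averaging over $\lambda$ proves property 1.

Let $\bar L_u$ be the reduction of $\Lambda L_u$. Then $\bar T$ contains $\sum_u\bar\chi_u\bar R\,\bar L_u$. Since $\chi_u$ divides $\chi_{u+1}$, a basis adapted to the chain shows that this sum has dimension
$$\sum_{u\ge1}(\dim L_u-\dim L_{u-1})(k-\deg\chi_u).$$
The same formula gives $\dim T_0$. So the containment is an equality.

Finally, lift any invertible diagonal $\bar\alpha,\bar\beta$ to $\alpha,\beta$ over $\mathcal O[z]/(z^k-1)$. The map $\Delta\mapsto\alpha\Delta\beta$ is invertible over $\mathcal O$, so it commutes with reduction. The map $\Lambda$ commutes with it and preserves $C_\Omega$. By (2),
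$$f(\Omega)\le\dim(C_\Omega\cap\alpha(\Lambda T_0)\beta)\le\dim(\bar C_\Omega\cap\bar\alpha\bar T\bar\beta).$$
This proves property 2. ∎

Write $k=k'q$, where $q$ is a power of $p$ and $p\nmid k'$. The Chinese remainder theorem identifies $\bar R$ with $R'[s]/(s^q)$, where $R'=\mathbb K[z_1]/(z_1^{k'}-1)$. The position $(t',t)\in\mathbb Z_{k'}\times\mathbb Z_q$ corresponds to $z_1^{t'}(1+s)^t$. Put $M_{e,t'}=\{t:(t',t)\in M_e\}$, and define $C^0=\bigoplus_eC^0_e$ by
$$C_e^0=\operatorname{span}\{z_1^{t'}s^j:\ t'\in\mathbb Z_{k'},\ j\in O(M_{e,t'})\}.$$

**Lemma 6.** If $k=p$, or if the multi-rank is constant, then $\varphi(\bar C_\Omega,\bar T)\le\varphi(C^0,\bar T)$.

*Proof.* If $k=p$, then $\zeta$ reduces to $1$, so each $\bar\chi_u$ is a power of $s$. If the multi-rank is constantly $r$, then $\bar T=\bar R\,\bar L_r$. In both cases $\bar T$ is preserved by the ring automorphisms $\sigma_\lambda:s\mapsto\lambda s$, for $\lambda\in\mathbb K^\times$.

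For each $(e,t')$, choose a basis of the corresponding summand of $\bar C_\Omega$ with distinct orders and leading coefficients $1$. Apply $\lambda^{-j}\sigma_\lambda$ to the basis element of order $j$. This gives a basis of $\sigma_\lambda\bar C_\Omega$ that is polynomial in $\lambda$ and becomes a basis of $C^0$ at $\lambda=0$.

Fix $\alpha,\beta$ that attain $\varphi(C^0,\bar T)$. By semicontinuity of rank, some $\lambda\ne0$ satisfies $\dim(\sigma_\lambda\bar C_\Omega\cap\alpha\bar T\beta)\le\varphi(C^0,\bar T)$. Now apply $\sigma_\lambda^{-1}$. ∎

### E. Random Sampling at Every Length

**Lemma 7.** Let $q=p^\kappa$ with $\kappa\geq1$, and let $M$ contain each element of $\{0,\dots,q-1\}$ independently with probability $\mu$. There is a deterministic union $O^*$ of at most $\sqrt q$ intervals such that $\mathbb E|O(M)\triangle O^*|\le\epsilon_qq$. Here $\epsilon_q\to0$ as $q\to\infty$, uniformly in $p$ and $\mu$.

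*Proof.* For $0\le u<p$, put $M_u=\{t:pt+u\in M\}$, and compute $O(M_u)$ at length $q/p$. Let $N_j$ count the $u$ with $j\in O(M_u)$.

Since $(1+s)^p=1+s^p$, each such $u$ supplies an element congruent to $(1+s)^us^{pj}$ modulo $s^{pj+p}$. By Lemma 1, combinations of these elements have the orders $pj,\dots,pj+N_j-1$. As $\sum_jN_j=|M|$, there are no other orders. So the probabilities $x_j^{(\kappa)}=\mathbb P(j\in O(M))$ satisfy $x_0^{(0)}=\mu$ and
$$x^{(i+1)}_{pj+u}=\mathbb P\big(\operatorname{Bin}(p,x_j^{(i)})>u\big),\qquad0\le u<p.\tag{8}$$

Choose $j$ uniformly from $[0,q)$. By (8), $Z_i=x^{(i)}_{\lfloor j/p^{\kappa-i}\rfloor}$ is a martingale. Put $Y_i=Z_i(1-Z_i)$. Given $Z_i$, let $B,B'$ be independent $\operatorname{Bin}(p,Z_i)$ variables. Then
$$\mathbb E[Y_{i+1}\mid Z_i]=\frac1p\sum_{u<p}\mathbb P(B>u\ge B')=\frac{\mathbb E|B-B'|}{2p}\le\min\{Y_i(1-Y_i),\,p^{-1/2}\}.$$
For the first bound, $(B-B')/p$ is an average of $p$ independent, identically distributed terms. By convexity, its mean absolute value is at most that of an average of two such terms, which equals $2Y_i(1-Y_i)$. The second bound is Cauchy–Schwarz. Jensen's inequality and induction now give $\mathbb EY_i\le\min\{1/i,p^{-1/2}\}$ for $i\ge1$.

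Take $i=\lceil\kappa/2\rceil$ and $O^*=\{j:Z_i>1/2\}$. The right side of (8) is nonincreasing in $u$, so $O^*$ is a union of at most $p^{i-1}\le\sqrt q$ intervals. By the martingale property,
$$\mathbb E|O(M)\triangle O^*|=q\,\mathbb E\min(Z_i,1-Z_i)\le2q\min\{1/i,p^{-1/2}\}.$$
The last minimum tends to zero as $p^\kappa\to\infty$. ∎

*Proof of Theorem 3.* Part 2 follows from the law of large numbers and the lower bound in Theorem 1. We prove part 1 in three steps.

**Step 1: if $\theta\in\Sigma_r$, then $\mathbb Ef(\Omega)=o(k)$.** Let $q=p^\kappa$ be the largest prime power dividing $k$. Since $k$ divides $q!$, we have $q\to\infty$.

Apply Lemma 5 with $a_e=\lceil k\theta_e\rceil$, for which $\delta(a)=0$. It gives $\bar T=\bar R\,\bar L_r$ with
$$\dim(\bar L_r\cap\mathbb K^P)\le\theta(P)+mn/k.\tag{9}$$
Let $O_e^*$ be the set from Lemma 7 with $\mu=1-\theta_e$. By Lemmas 1 and 7, every $0\le u\le q$ satisfies
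$$|O_e^*\cap[u,q)|\le(1-\theta_e)(q-u)+\epsilon_qq.\tag{10}$$

Over $\mathbb K[s]/(s^q)$, let $\varphi^*$ be the value of $\varphi$ for the spaces $\operatorname{span}\{s^j:j\in O_e^*\}$ and the module generated by $\bar L_r$. Replacing every $O(M_{e,t'})$ by $O_e^*$ splits the problem into $k'$ copies of this one. Lemmas 5 and 6 therefore give
$$f(\Omega)\le k'\varphi^*+\sum_{e,t'}|O(M_{e,t'})\setminus O_e^*|.$$
The sum has expectation at most $mn\epsilon_qk$.

To bound $\varphi^*$, apply Lemma 3 with $x=s$. Write $I_e=(s^{u_e})$ and $P_j=\{e:u_e\le j\}$. Multiplication by $s$ adds at most one exponent to each interval. So
$$\varphi^*\le\sum_e\Big(|O_e^*\cap[u_e,q)|+\sqrt q-(q-u_e)\Big)+\sum_{j<q}\dim(\bar L_r\cap\mathbb K^{P_j}).$$
Insert (9) and (10), and use $\sum_{j<q}\theta(P_j)=\sum_e\theta_e(q-u_e)$. The main terms cancel, leaving $\varphi^*\le mn(\epsilon_qq+\sqrt q+1)=o(q)$.

**Step 2: for generic $\mathcal T$, every nonzero element of $\operatorname{Tan}(\mathcal T)+\Phi_\omega$ has at least $k$ nonzero entries.** It suffices to show that $f_\omega(\Omega)=0$ whenever $\sum_e\ell_e\le k-1$.

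Assign to the tubes disjoint runs of consecutive frequencies that avoid $\omega$, giving tube $e$ a run of length $\ell_e$. On the run of $e=(i,j)$, choose rank-$r$ slices whose row $i$ and column $j$ are zero. Tangent matrices at these slices vanish at $e$.

An element of $C_\Omega\cap(\operatorname{Tan}(\mathcal T)+\Phi_\omega)$ then has, in tube $e$, at most $\ell_e$ nonzero entries and $\ell_e$ consecutive zero Fourier coefficients. By the Vandermonde determinant, it is zero.

**Step 3: removing the remaining dimensions.** Since $\theta$ is interior, write $\Omega=\Omega_1\cup\Omega_2$ with independent parts. Here $\Omega_1$ has rates in $\Sigma_r$, and $\Omega_2$ has a fixed uniform rate $\tau>0$. Fix $\mathcal T$ generic for all patterns, and fix $\epsilon>0$.

By Step 1, with probability tending to $1$, all the spaces
$$W_\omega=C_{\Omega_1}\cap(\operatorname{Tan}(\mathcal T)+\Phi_\omega)$$
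have dimension at most $f(\Omega_1)+mn\le\epsilon k$.

If a nonzero vector of $W_\omega$ vanishes on $\Omega_2$, so does one of minimal support. Up to scale, a vector of minimal support is determined by $\dim W_\omega-1$ of its zero coordinates. By Step 2, the probability that this happens for some $\omega$ is at most
$$k\,(1-\tau)^k\sum_{i\le\epsilon k}\binom{mnk}{i}.$$
For small enough $\epsilon$, this tends to zero. So with probability tending to $1$, every $f_\omega(\Omega)$ is zero. This forces $f(\Omega)=0$ and $S=E$, and Lemma 2 gives uniqueness. ∎

### F. The Two Algorithms

*Proof of Proposition 2.* Let
$$H_1=\{\mathcal P_\Omega(\mathcal A*\mathcal Y^\dagger)\},\qquad H_2=\{\mathcal P_\Omega(\mathcal X*\mathcal B^\dagger)\},$$
where $\mathcal A,\mathcal B$ range over real factors. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto these spaces.

Generically, the factors have Fourier slices of full column rank, and $\mathcal P_\Omega$ is injective on $\operatorname{Tan}(\mathcal T)$. So both least squares problems have unique solutions near the true factors. One sweep is therefore a smooth map $\Psi$ that fixes $\mathcal X$. Identify a perturbation $\mathcal A$ of $\mathcal X$ with its image in $H_1$. Linearizing the normal equations at zero residual shows that the derivative of $\Psi$ is $\Pi_1\Pi_2$.

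The map $\Psi$ commutes with right multiplication by invertible $r\times r\times k$ tensors. It therefore descends to the product of Grassmannians that records the column spaces of the Fourier slices. Injectivity on $\operatorname{Tan}(\mathcal T)$ shows that $H_1\cap H_2$ corresponds exactly to the directions $\mathcal A=\mathcal X*\mathcal G$.

So the descended derivative is $\Pi_1\Pi_2$ on $H_1/(H_1\cap H_2)$, which has norm below $1$. The descended map is a local contraction. Each estimate of $\mathcal T$ is a smooth function of the preceding column spaces, so the estimates converge geometrically. ∎

*Proof of Proposition 3.* We may assume $c\le k/20$, since otherwise the bound exceeds $1$. Write the reduced SVD of slice $\omega$ as $U_\omega\Theta_\omega V_\omega^*$.

The TNN is a constant multiple of $\sum_\omega\|\widetilde{\mathcal T}^{(\omega)}\|_*$. If $\mathcal T$ is a minimizer, some subgradient is supported on $\Omega$. After normalization, it is a matrix polynomial $Z(z)$ of degree below $c$ with
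$$\|Z(\zeta^\omega)\|\le1,\qquad Z(\zeta^\omega)V_\omega=U_\omega,\qquad U_\omega^*Z(\zeta^\omega)=V_\omega^*.$$
Let $K=\max_{|z|=1}\|Z(z)\|$. Bernstein's inequality gives $\|Z'(z)\|\le cK$ on the unit circle. So $K\le1+\pi cK/k$, which implies $K\le2$. Consequently,
$$\|U_1^*U_2-V_1^*V_2\|=\|U_1^*(Z(\zeta^2)-Z(\zeta))V_2\|\le\frac{4\pi c}{k}=:\varrho .$$

For $k\ge5$, slices $1$ and $2$ are independent and unitarily invariant. We may therefore take $U_2$ to be Haar distributed and independent of $(U_1,V_1,V_2)$. Given these three matrices, the first column of $U_1^*U_2$ is distributed as the first $r$ coordinates of a uniform unit vector in $\mathbb C^n$. Its density is at most $(n/\pi)^r$.

A ball of radius $\varrho$ in $\mathbb C^r$ has volume $\pi^r\varrho^{2r}/r!$. The probability is thus at most $(en\varrho^2/r)^r$, and $16\pi^2e<430$. ∎
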